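\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\ka}{\varkappa}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Exact tail behaviour of a characterization based symmetry test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kolmogorov-type symmetry statistic $nK_n$ of Bo\v zin, Milo\v sevi\'c, Nikitin and Obradovi\'c is the supremum of a family of degenerate U-statistics. Its limiting tail was known on the logarithmic scale. We find $P\{nK_n>x\}$ up to a factor $1+o(1)$, both in the limit and for finite samples with $x=O(\sqrt n)$. The limit law has vanishing relative error for $x=o(\sqrt n)$, and this zone is best possible. For the uniform distribution all constants are obtained in closed form. We also prove that it is the only symmetric unimodal law with the slowest exponential rate of decay.
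\end{abstract}

{\small\textbf{keywords:} symmetry tests, degenerate U-processes, Gaussian chaos, exact tail asymptotics, moderate deviations, maximal eigenvalue}

\section{Introduction}

Let $X_1,\dots,X_n$ be i.i.d. with a continuous d.f. $F$, and let $H_0$ be the hypothesis that $F$ is symmetric about zero. By a characterization due to Weso\l owski and to Donati-Martin, Song and Yor, $H_0$ holds exactly when $|X_1-X_2|$ and $|X_1+X_2|$ have the same law. Bo\v zin, Milo\v sevi\'c, Nikitin and Obradovi\'c \cite{BMNO} turned this fact into a test. Their statistic $K_n$ is the uniform distance between the two corresponding U-empirical d.f.'s.

Under $H_0$, $nK_n$ converges in distribution to $\sup_t|\zeta_F(t)|$, where $\zeta_F$ is a second order Gaussian chaos process \cite[Theorem 2.3]{BMNO}. The efficiency calculations for $K_n$ rest on \cite[Theorem 3.4]{BMNO}, which is deduced from \cite[Corollary 3.9]{LT} and states that
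\begin{equation}\label{old}
\log P\Big\{\sup_t|\zeta_F(t)|>x\Big\}\sim-\frac{x}{2\ka(F)},\qquad x\to\infty .
\end{equation}
Here $\ka(F)$ is the supremum of the maximal eigenvalues of a family of integral operators. For the uniform law, \cite[Lemma 3.7]{BMNO} gives its value
\begin{equation}\label{kstar}
\ka_*=\frac{\sqrt2}{3\alpha}\approx0.766,\qquad \alpha=\arctan\frac1{\sqrt2}.
\end{equation}
The proof there identifies a local maximum, and a plot is used to see that it is global. Relation \eqref{old} determines a small $p$-value only up to a factor $e^{o(x)}$, and it concerns the limit law and not the statistic.

Several related problems have been solved. The exact tail of one Gaussian quadratic form goes back to Zolotarev \cite{Zol}. Exact tails of suprema of chaos processes were found by Piterbarg \cite{Pit94,Pit16} and Bai \cite{Bai}. These works treat homogeneous functions of a finite-dimensional Gaussian vector process, while the forms $\zeta_F(t)$ have infinite rank. For finite samples, logarithmic asymptotics are known for large deviations of U-statistics \cite{NP} and of suprema of non-degenerate families \cite{Nik}, and for moderate deviations of Banach space valued degenerate U-statistics \cite{ES}. Recently Cai and Hu \cite{CH} approximated maxima of degenerate U-statistics by maxima of Gaussian chaoses in the Kolmogorov distance, which measures absolute error. We know of no result that gives the tail of $nK_n$, or of its limit, with vanishing relative error.

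Our main result, Theorem \ref{main}, does both. It covers all null distributions considered in \cite{BMNO} and makes no assumption on the points where the maximal eigenvalue peaks. For the uniform law it reads
\[
P\{nK_n>x\}\sim\frac{C_*}{\sqrt x}\exp\Big(-\frac{x}{2\ka_*}-\beta_*\frac{x^2}{n}\Big),\qquad x\to\infty,\quad x=O(\sqrt n),
\]
with explicit constants $C_*\approx0.480$ and $\beta_*\approx0.124$. A formula of the same shape holds for the normal, logistic and Laplace laws. To obtain it we show that the maximal eigenvalue is log-concave in the parameter, which also replaces the plot in \cite{BMNO} by a proof. Finally, we show that $\ka_*$ is the maximum of $\ka(F)$ over all continuous symmetric unimodal laws.

The proof of the main theorem uses Cram\'er's change of measure and the device of Siegmund and Yakir \cite{SY}, who split an exceedance probability by means of normalized exponential weights. The errors are controlled by inequalities of Major \cite{Maj} and Zaitsev \cite{Zai}.

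Section 2 describes the statistic and its operators. The tail asymptotics are derived in Section 3, and unimodal laws are compared in Section 4. Three lemmas are proved in the Appendix.

\section{Test statistic}

From now on $F$ is continuous and symmetric, and $F^*$ is the d.f. of $|X_1|$. The scalar product and the norm are those of $L^2(F)$. The letters $c,C$ denote positive constants that may change from line to line. The test statistic is
\[
K_n=\sup_{t>0}\Big|\binom n2^{-1}\sum_{i<j}\xi_t(X_i,X_j)\Big|,\qquad
\xi_t(y,z)={\rm I}\{|y-z|<t\}-{\rm I}\{|y+z|<t\}.
\]
Notice that
\[
\xi_t(y,z)={\rm sgn}(yz)\,k_t(|y|,|z|),\qquad k_t(y,z)={\rm I}\{|y-z|<t\le y+z\}.
\]
Thus $k_t$ indicates that $y,z,t$ are the sides of a triangle.

Let $\Q_t$ be the operator on $L^2(F)$ with kernel $\xi_t$. It vanishes on even functions, and on odd functions it acts as the operator on $L^2(F^*)$ with kernel $k_t\ge0$. Hence its maximal eigenvalue is $\nu(t)=\|\Q_t\|$. We list its eigenvalues $\nu(t)=\nu_1(t),\nu_2(t),\dots$ by decreasing absolute value, and note that $\sum_j\nu_j^2(t)\le1$. In the Hilbert--Schmidt norm, $\Q_t$ is continuous in $t$ and tends to zero as $t\to0$ or $t\to\infty$. Put
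\[
\ka=\ka(F)=\max_{t>0}\nu(t),\qquad T_0=\{t:\nu(t)=\ka\}.
\]

Split $(0,\infty)$ into $m$ intervals of equal $F^*$-probability, and let $\bar k_t$ be obtained by averaging $k_t$ over each of the $m^2$ rectangles. Each of the three lines $z=y\pm t$, $z=t-y$ meets at most $2m$ rectangles, and $k_t$ is constant on the others. As $\bar k_t$ has rank at most $m$,
\begin{equation}\label{step}
\sum_{j>m}\nu_j^2(t)\le\iint(k_t-\bar k_t)^2dF^*dF^*\le\frac6m .
\end{equation}

Let $\mathcal F$ be the class of symmetric $F$ such that, for some $0<L\le\infty$, the d.f. $F^*$ has a density $p$ which is positive, Lipschitz and of bounded variation on $(0,L)$, and zero beyond $L$. The uniform, normal, logistic, Laplace and Cauchy laws are in $\mathcal F$. We extend $p$ to an even function. Then, for odd $v$,
\begin{equation}\label{conv}
\Q_tv(y)=\int_{y-t}^{y+t}v(z)p(z)\,dz .
\end{equation}
Eigenfunctions with non-zero eigenvalues are always taken in the continuous version given by \eqref{conv}.

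\begin{lemma}\label{oper}
Let $F\in\mathcal F$. Then $T_0$ is a compact subset of $(0,L)$. Let $J\subset(0,L)$ be any compact interval containing $T_0$ in its interior.
\begin{itemize}
\item[(a)] For $t\in J$ the eigenvalue $\nu(t)$ is simple. Its normalized eigenfunction $\phi_t$ can be chosen positive on $(0,L)$, and $\|\phi_s-\phi_t\|_\infty+\|\Q_s-\Q_t\|\le C|s-t|$ on $J$. There is $\rho<\ka$ such that $|\nu_2(t)|\le\rho$ on $J$, and no $\Q_t$, $t>0$, has an eigenvalue below $-\rho$.
\item[(b)] The functions $\phi_t$ and $f_t=\phi_tp$, $t\in J$, have uniformly bounded variation on $\mathbb R$. For $q_t(s)=\langle\Q_s\phi_t,\phi_t\rangle$, the derivative $q_t''(s)$ is continuous on $J^2$ and Lipschitz in $s$, uniformly in $t$. Moreover, $\nu'(t)=q_t'(t)$.
\item[(c)] Put $a(t)=-q_t''(t)$ and $r_t=f_t(\cdot+t)+f_t(\cdot-t)-\nu'(t)\phi_t$. Then $r_t$ is odd and orthogonal to $\phi_t$. For $t\in T_0$,
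\begin{equation}\label{second}
\nu(s)=\ka-\tfrac12\big(b(t)+o(1)\big)(s-t)^2,\qquad s\to t,
\end{equation}
where $b(t)=a(t)-2\langle r_t,(\ka-\Q_t)^{-1}r_t\rangle$ and the inverse is taken on $\phi_t^\perp$.
\item[(d)] For small $\varepsilon\in(0,\ka-\rho)$, the set $T=\{t:\nu(t)\ge\ka-\varepsilon\}$ lies in the interior of $J$, and for $t\in T$, $s\in J$,
\[
q_t(s)\le\nu(t)+\nu'(t)(s-t)-c(s-t)^2,\qquad \nu'(t)^2\le C(\ka-\nu(t)).
\]
In particular, $a(t)\ge2c$ on $T$.
\end{itemize}
\end{lemma}
The proof is in the Appendix. We fix such $J$ and $T$, and define for $t\in J$
\begin{equation}\label{Dbeta}
D(t)=e^{-1/2}\prod_{j\ge2}\Big(1-\frac{\nu_j(t)}{\nu(t)}\Big)^{-1/2}\exp\Big(-\frac{\nu_j(t)}{2\nu(t)}\Big),\qquad
\beta(t)=\frac{3-\int\phi_t^4dF}{24\,\nu^2(t)} .
\end{equation}
Both functions are continuous. For $D$ this follows from the continuity of the regularized Fredholm determinant in the Hilbert--Schmidt norm.

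\section{Exact tail behaviour}

\subsection{Auxiliary results}

Suppose that the sample is drawn from a continuous d.f. $G$. We write $P_G$ and $E_G$ in this case, and keep $P$ and $E$ for $G=F$. With $F_n$ the empirical d.f., put
\[
\G(v)=\sqrt n\int v\,d(F_n-G),\qquad \U(h)=n\iint_{y\ne z}h(y,z)\,d(F_n-G)(y)\,d(F_n-G)(z),
\]
and $\Lambda=\sqrt n\sup|F_n-G|$. Then $|\G(v)|$ is at most $\Lambda$ times the variation of $v$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $P_G\{\Lambda>z\}\le Ce^{-2z^2}$.

A uniformly bounded class of functions is called $L_2$-dense, with parameters $B$ and $\gamma$, if for every probability measure and every $\epsilon\in(0,1]$ it contains an $\epsilon$-net in $L^2$ with at most $B\epsilon^{-\gamma}$ elements. Indicators of intervals form such a class. So do the kernels $\xi_t$, as differences of indicators from two nested families. All suprema below reduce to countable ones by one-sided continuity. We use two known results, in which $c_1,\dots,c_5$ are positive absolute constants.

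\begin{itemize}
\item[(M)] (Major \cite{Maj}.) Consider a countable $L_2$-dense class of functions of one (respectively, two) variables, bounded by 1, with norms in $L^2(G)$ (respectively, $L^2(G\otimes G)$) at most $\sigma\le1$. Let $n\ge B$ and $c_1(\gamma+2)^{3/2}\log(2/\sigma)\le z\le n\sigma^2$. Then the event $\sup|\G(v)|\ge\sigma\sqrt z$ (respectively, $\sup|\U(h)|\ge2\sigma z$) has probability at most $c_2Be^{-c_3z}$.
\item[(Z)] (Zaitsev \cite[Theorem 1.1]{Zai}, in a weakened form, combined with Strassen's coupling theorem.) Let $S$ be a sum of independent centred random vectors in $\mathbb R^d$ of length at most $\lambda$. For every $z>0$, $S$ can be coupled with a centred Gaussian vector $W$ of the same covariance so that $P\{|S-W|>d^3\lambda z\}\le c_4d^3e^{-c_5z}$.
\end{itemize}

The next lemma, proved in the Appendix, is a rough bound with the correct exponent.

\begin{lemma}\label{rough}
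Let $0<\rho_0<\rho_1$. Let $\mathcal H$ be an $L_2$-dense class of symmetric kernels whose operators on $L^2(F)$ have no eigenvalue above $\rho_0$. There are $C,\delta>0$ such that
\[
P_G\Big\{\sup_{h\in\mathcal H}\U(h)>y\Big\}\le Ce^{-y/(2\rho_1)},\qquad0\le y\le\delta n,
\]
whenever $dG/dF\le1+\delta$. For $\mathcal H=\{\pm\xi_t:t>0\}$, the constants depend only on $\rho_0$ and $\rho_1$.
\end{lemma}

Now let $F\in\mathcal F$, fix $A>0$, and let $x$ be large with $x\le A\sqrt n$. Put
\[
V(s)=\frac1n\sum_{i\ne j}\xi_s(X_i,X_j),\qquad S_t=\frac1{\sqrt n}\sum_i\phi_t(X_i).
\]
When $t\in J$ is fixed we omit it from $\nu,\phi,f,q,a,r,\beta,S$. For $0\le\theta\le\sqrt{2x/\nu}$ put $\eta=\theta/\sqrt n$, so that $\eta^2=O(1/x)$, and define
\begin{equation}\label{tilt}
dG=e^{\eta\phi-\psi(\eta)}dF,\qquad\psi(\eta)=\log\int\cosh(\eta\phi)\,dF .
\end{equation}
Since $\psi(\eta)=\eta^2/2-\beta\nu^2\eta^4+O(\eta^6)$, we have
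\begin{equation}\label{lr}
\frac{dP}{dP_G}=\exp\Big(-\theta(S-\theta)-\frac{\theta^2}2-\beta\frac{\nu^2\theta^4}{n}+O(1/x)\Big).
\end{equation}
Here and in the proof of Theorem \ref{main}, all estimates are uniform in $n$, $t$ and $\theta$.

\begin{lemma}\label{dec}
Let $G$ be given by \eqref{tilt}, $h_s=\xi_s-\nu\,\phi\otimes\phi$ and $\Delta_s=(\Q_s-\Q_t)\phi$. For $s\in J$,
\[
V(s)=\nu(S^2-1)+\theta^2(q(s)-\nu)+2\theta\G(\Delta_s)+\U(h_s)+O\Big(|s-t|+\frac{1+\Lambda}{\sqrt x}\Big),
\]
and $|\G(\Delta_s)|\le C\Lambda|s-t|$. The constants are non-random.
\end{lemma}
\pf By \eqref{conv},
\begin{equation}\label{Delta}
\Delta_s=\int_t^sg_u\,du,\qquad g_u=f(\cdot+u)+f(\cdot-u).
\end{equation}
So the supremum norm and the variation of $\Delta_s$ are $O(|s-t|)$, which gives the second claim.

The odd part of $dG/dF$ is $\eta v$, where $v=\phi+\eta^2\chi$ and $\chi$ is odd and uniformly bounded. The operator $H_s$ with kernel $h_s$ vanishes on even functions. Writing $F_n=G+(F_n-G)$, we get the identity
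\[
V(s)=\nu S^2-\nu\int\phi^2dF_n+\theta^2\langle H_sv,v\rangle+2\theta\G(H_sv)+\U(h_s).
\]
Since $H_s\phi=\Delta_s$, we have $\langle H_sv,v\rangle=q(s)-\nu+O(\eta^2|s-t|+\eta^4)$. By \eqref{conv}, $H_s\chi$ has uniformly bounded variation, so $\G(H_sv)=\G(\Delta_s)+O(\eta^2\Lambda)$. Finally, $\int\phi^2dF_n=1+O(\eta^2+\Lambda/\sqrt n)$. \eop

\subsection{General null distribution}

\begin{theorem}\label{main}
Let $F\in\mathcal F$ and $A>0$. As $x\to\infty$, uniformly in $n$ such that $x\le A\sqrt n$,
\begin{equation}\label{mainf}
P\{nK_n>x\}\sim\frac1\pi\int_TD(t)\sqrt{\frac{a(t)}{2\ka}}\,\exp\Big(-\frac{x}{2\nu(t)}-\beta(t)\frac{x^2}n\Big)dt .
\end{equation}
The same relation, without the term $\beta(t)x^2/n$, holds for $P\{\sup_t|\zeta_F(t)|>x\}$. In particular,
\begin{equation}\label{ratio}
\frac{P\{nK_n>x\}}{P\{\sup_t|\zeta_F(t)|>x\}}\to1\qquad\text{if }x\to\infty\text{ and }x=o(\sqrt n).
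\end{equation}
\end{theorem}

\pf The statement about $\zeta_F$ follows from \eqref{mainf} by letting $n\to\infty$ at continuity points $x$ of the limit law, and then by right continuity. Further, $nK_n=\frac n{n-1}\sup|V|$, and replacing $x$ by $x(1-1/n)$ changes the integral by a factor $1+o(1)$. So it is enough to prove \eqref{mainf} for $P\{\sup|V|>x\}$.

By \eqref{second}, the integral is at least $cx^{-1/2}e^{-x/(2\ka)}$. We call a quantity \emph{negligible} if it is $O(x^{-K}e^{-x/(2\ka)})$ for every $K$. Put $\ell=\log x$, $B_t=(t-1/x,t]$, and
\begin{gather*}
\Gamma=\{t\in x^{-1}\mathbb Z:B_t\subset J\},\qquad\Gamma_0=\{t\in\Gamma:\ka-\nu(t)\le\ell^4/x\},\\
V_t^*=\sup_{s\in B_t}V(s),\qquad M=\max_{t\in\Gamma}V_t^*.
\end{gather*}
The set $\Gamma$ has $O(x)$ points. For large $x$ its blocks $B_t$ cover $T$, and those of $\Gamma_0$ lie in $T$.

\medskip\noindent\emph{Step 1: localization.}
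For $G=F$ we have $V(s)=\U(\xi_s)$. Lemma \ref{rough}, applied to $\{-\xi_s:s>0\}\cup\{\xi_s:s\notin T\}$, shows that $P\{\sup|V|>x\}-P\{M>x\}$ is negligible.

Next we show that, for $t\in\Gamma$,
\begin{equation}\label{loc}
P\{V_t^*>x-\ell^2,\ \nu S^2\le x-\ell^3\}\quad\text{is negligible.}
\end{equation}
Changing the signs of all observations preserves $V$ and changes the sign of $S$, so we may assume $S\ge0$. For an integer $0\le j\le x-\ell^3$, consider the part of the event on which $j\le\nu S^2<j+1$, and take $\theta=\sqrt{j/\nu}$ in \eqref{tilt}. On this part $dP/dP_G\le Ce^{-j/(2\ka)}$ by \eqref{lr}. By Lemma \ref{dec}, either $\Lambda>\ell\sqrt x$, or
\[
\sup_{s\in B_t}\U(h_s)>x-j-2\ell^2 .
\]
The first event has $P_G$-probability at most $Ce^{-2\ell^2x}$. By Lemma \ref{oper}(a), for a small fixed $\delta_0$ the kernels $\xi_s-\nu(t)\phi_t\otimes\phi_t$ with $t\in J$, $|s-t|<\delta_0$, form an $L_2$-dense class with operator norms at most $\rho+C\delta_0<\ka$. So Lemma \ref{rough} applies to the second event with some $\rho_1<\ka$. Our part therefore has $P$-probability at most
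\[
C\exp\Big(-\frac j{2\ka}-\frac{x-j-2\ell^2}{2\rho_1}\Big)\le C\exp\Big(-\frac x{2\ka}-c\ell^3\Big).
\]
Summation over $j$ gives \eqref{loc}.

By \eqref{lr} we also have $P\{\nu S^2\ge z\}\le Ce^{-z/(2\nu)}$ for $0\le z\le2x$. This is negligible for $z=x+\ell^3$, and also for $z=x-\ell^3$ if $t\notin\Gamma_0$. From now on put
\[
\theta=\sqrt{x/\nu(t)},\qquad w=\theta(S_t-\theta),\qquad\Omega_t=\{|w|\le\ell^5\}.
\]
We have shown that, outside an event of negligible probability, every $t\in\Gamma$ with $V_t^*>x-\ell^2$ belongs to $\Gamma_0$, and either $\Omega_t$ or its image under the change of signs occurs. These two events are disjoint.

Introduce the weights
\[
\omega_t=e^{V_t^*/(2\ka)}\Big/\sum_{s\in\Gamma}e^{V_s^*/(2\ka)},\qquad\sum_{t\in\Gamma}\omega_t=1 .
\]
On $\{M>x\}$, the points with $V_t^*\le x-\ell^2$ have total weight $O(xe^{-\ell^2/(2\ka)})=o(1)$. Hence, up to a negligible term,
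\begin{equation}\label{split}
(1+o(1))\,P\{M>x\}=2\sum_{t\in\Gamma_0}E[\omega_t;\,M>x,\ \Omega_t].
\end{equation}

\medskip\noindent\emph{Step 2: the process is close to a parabola.}
Fix $t\in\Gamma_0$ and work under $P_G$, with $\theta$ as above. Call an event \emph{exceptional} if its probability is $O(e^{-\ell^6})$. Write $Y\prec\sigma$ if, for some constant $K$, $|Y|\le\ell^K\sigma$ outside an exceptional event. Thus $\Lambda\prec1$. By (M) with $z=\ell^7$, the suprema of $|\G|$ and $|\U|$ are $\prec\sigma$ over any $L_2$-dense class with fixed bound and parameters and with $L^2$-norms $O(\sigma)$, provided that $x^{-1/2}\le\sigma\le1$.

Put $\tau=\theta(s-t)$. By Lemma \ref{oper}(d), $\theta|\nu'(t)|\le C\ell^2$. Lemmas \ref{oper}(d) and \ref{dec} give, outside an exceptional event,
\[
V(s)-V(t)\le-c\tau^2+\ell^K(1+|\tau|)\qquad\text{for all }s\in J .
\]
In particular, $V(s)\le V(t)-\ell^2$ when $|\tau|\ge x^{1/20}$.

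Now let $|\tau|<2x^{1/20}$, so that $|s-t|\le Cx^{-9/20}$. Uniformly in these $s$,
\begin{gather*}
\theta^2(q(s)-\nu)=\theta\nu'(t)\tau-a\tau^2/2+O(|\tau|^3/\theta),\\
\U(h_s)-\U(h_t)\prec x^{-9/40},\qquad \G(g_s-g_t)\prec x^{-9/40}.
\end{gather*}
The first relation follows from Lemma \ref{oper}(b). The second holds because $\xi_s-\xi_t$ has $L^2$-norm $O(|s-t|^{1/2})$. For the third, $|\G(g_s-g_t)|$ is at most twice the variation of $f$ times the supremum of $|\G|$ over indicators of intervals of length $|s-t|$. Also $\G(g_t)-\G(r)=\nu'(t)\G(\phi)\prec x^{-1/2}$. Lemma \ref{dec} and \eqref{Delta} now yield
\[
\sup_{|\tau|<2x^{1/20}}\Big|V(s)-V(t)-N\tau+\frac{a\tau^2}2\Big|\prec x^{-1/6},\qquad N=\theta\nu'(t)+2\G(r)\prec1 .
\]

The grid $\Gamma$ has step $\theta/x\to0$ in the variable $\tau$, so $1/\omega_t$ is asymptotically a Riemann sum for a Gaussian integral. Since $N^2(\ka-\nu)\prec1/x$, outside an exceptional event we obtain
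\begin{equation}\label{Mw}
M=V(t)+\frac{N^2}{2a}+o(1),\qquad
\omega_t=(1+o(1))\frac\theta x\sqrt{\frac a{4\pi\ka}}\exp\Big(-\frac{N^2}{4\nu a}\Big).
\end{equation}
Here and below, the terms $o(1)$ have non-random bounds.

\medskip\noindent\emph{Step 3: Gaussian approximation.}
Let $m=\lceil x^{1/20}\rceil$, and let $d$ be the number of $j\le m$ with $|\nu_j|>1/m$. Let $e_1=\phi,e_2,\dots,e_d$ be the corresponding orthonormal eigenfunctions of $\Q_t$. By \eqref{step}, $\sum_{j>d}\nu_j^2\le7/m$. Bessel's inequality gives $\sum_{j\le d}\nu_j^2e_j^2(y)\le1$, whence
\[
\sum_{j\le d}|\nu_j|e_j^2(y)\le m,\qquad\sum_{j\le d}e_j^2(y)\le m^2 .
\]
The kernel $h_t-\sum_{j=2}^d\nu_je_j\otimes e_j$ is thus bounded by $m+1$, and its $L^2$-norm is $O(m^{-1/2})$. We divide it by $m+1$ and apply (M). We also use $\U(e_j\otimes e_j)=\G(e_j)^2-\int e_j^2dF_n$, and the bound $\sum_{j=2}^d\nu_j(\int e_j^2dF_n-1)\prec m/x$, which follows from Hoeffding's inequality and $\eta^2=O(1/x)$. The result is
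\begin{equation}\label{trunc}
\U(h_t)-\sum_{j=2}^d\nu_j\big(\G(e_j)^2-1\big)\prec m^{-1/2}.
\end{equation}

The vector $(\G(r),\G(e_1),\dots,\G(e_d))$ is a sum of independent centred vectors of length $O(m/x)$. By (Z), it is at distance $\prec m^4/x$ from a centred Gaussian vector with the same covariance matrix. Let $\Sigma$ be the Gram matrix of $r,e_1,\dots,e_d$ in $L^2(F)$, so $\|\Sigma\|\le C$. Every odd function $v$ has $G$-variance $(1+O(\eta^2))\|v\|^2$. Hence our Gaussian vector can be written as $\Sigma^{1/2}(I+O(\eta^2))Z$, with $Z$ standard normal. It is at distance $\prec\sqrt m/x$ from $(W_0,W_1,\dots,W_d)=\Sigma^{1/2}Z$. The total error is $\prec x^{-4/5}$, and it remains small after multiplication by $\theta$.

We have $w=\theta\G(\phi)+w_0$, where $w_0=\theta(\sqrt n\,\psi'(\eta)-\theta)=O(1)$ is non-random. Put
\[
\tilde w=\theta W_1+w_0,\qquad\tilde N=\theta\nu'(t)+2W_0,\qquad R=\sum_{j=2}^d\nu_j(W_j^2-1)-\nu .
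\]
Since $\phi$ is orthogonal to $r,e_2,\dots,e_d$, the variable $\tilde w$ is independent of $(\tilde N,R)$. On $\Omega_t$ we have $\nu S^2=x+2\nu w+o(1)$. By Lemma \ref{dec} with $s=t$, \eqref{Mw} and \eqref{trunc}, outside an exceptional event $w=\tilde w+o(1)$, $N^2=\tilde N^2+o(1)$ and, on $\Omega_t$,
\begin{equation}\label{MY}
\frac{M-x}{2\nu}=\tilde w+Y+o(1),\qquad Y=\frac R{2\nu}+\frac{\tilde N^2}{4\nu a}.
\end{equation}

\medskip\noindent\emph{Step 4: integration.}
By \eqref{lr},
\[
E[\omega_t;\,M>x,\ \Omega_t]\sim\exp\Big(-\frac x{2\nu}-\beta\frac{x^2}n\Big)E_G[e^{-w}\omega_t;\,M>x,\ \Omega_t].
\]
As $\omega_t\le1$, exceptional events contribute $O(e^{\ell^5-\ell^6})$ to the last expectation. Up to such a term, \eqref{Mw} and \eqref{MY} place it between the two numbers
\[
(1+o(1))\frac\theta x\sqrt{\frac a{4\pi\ka}}\,\Psi(\pm\epsilon_x),
\]
where $\epsilon_x\to0$ and
\[
\Psi(\epsilon)=E_G\Big[\exp\Big(-\tilde w-\frac{\tilde N^2}{4\nu a}\Big);\ \tilde w>-Y-\epsilon,\ |\tilde w|\le\ell^5+\epsilon\Big].
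\]

The density of $\tilde w$ is at most $(\theta\sqrt{2\pi})^{-1}$, and is equivalent to this value uniformly on $[-2\ell^5,2\ell^5]$. Integrate first in $\tilde w$, with $(\tilde N,R)$ fixed. The term with $\tilde N$ cancels, and the result is at most
\[
(1+o(1))(\theta\sqrt{2\pi})^{-1}e^{R/(2\nu)} .
\]
On the event $\{|R|\le\ell,\ |W_0|\le\ell\}$ we have $|Y|\le C\ell^4$, so there the result is equivalent to this bound. The probability of this event tends to one. Since $|\nu_j|\le\rho<\ka-\varepsilon\le\nu$ for $j\ge2$ and $\sum\nu_j^2\le1$, the variables $e^{R/(2\nu)}$ are bounded in $L^{1+c}$. Their mean is the product in \eqref{Dbeta} truncated at $j=d$, which is $D(t)(1+O(1/m))$. Therefore $\Psi(\pm\epsilon_x)\sim D(t)/(\theta\sqrt{2\pi})$, and
\[
2E[\omega_t;\,M>x,\ \Omega_t]\sim\frac1{\pi x}D(t)\sqrt{\frac{a(t)}{2\ka}}\exp\Big(-\frac x{2\nu(t)}-\beta(t)\frac{x^2}n\Big).
\]

On $B_t$, $t\in\Gamma_0$, we have $|\nu'|\le C\ell^2/\sqrt x$, so $x/\nu$ varies by $o(1)$. The functions $D,a,\beta$ are uniformly continuous. Thus the last expression is equivalent to the contribution of $B_t$ to the right-hand side of \eqref{mainf}. On the rest of $T$ we have $\ka-\nu\ge(\ell^4-C)/x$, so its contribution is negligible. Summing in \eqref{split} proves \eqref{mainf}. \eop

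\subsection{Log-concave null distributions}

To evaluate the integral in \eqref{mainf} we need the shape of $\nu$. It is given by the following lemma, proved in the Appendix.

\begin{lemma}\label{logc}
Let $F\in\mathcal F$ have a log-concave density. Then $\log\nu$ is concave on $(0,L)$. If $L=\infty$, then for every $t>0$ there is $c>0$ such that, for all small $h>0$,
\[
2\log\nu(t)-\log\nu(t-h)-\log\nu(t+h)\ge ch^2 .
\]
\end{lemma}

\begin{theorem}\label{thlc}
Let $F\in\mathcal F$ have a log-concave density which is positive on $\mathbb R$, for instance the normal, logistic or Laplace density. Then $T_0$ consists of one point $t_0$, and $0<b(t_0)<a(t_0)$. As $x\to\infty$, uniformly in $n$ such that $x\le A\sqrt n$,
\begin{equation}\label{one}
P\{nK_n>x\}\sim D(t_0)\sqrt{\frac{2\ka\,a(t_0)}{\pi\,b(t_0)\,x}}\,\exp\Big(-\frac x{2\ka}-\beta(t_0)\frac{x^2}n\Big).
\end{equation}
Without the term $\beta(t_0)x^2/n$, the same holds for $\sup_t|\zeta_F(t)|$.
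\end{theorem}
\pf Let $t_0\in T_0$. Lemma \ref{logc} and \eqref{second} give $b(t_0)>0$, and then $T_0=\{t_0\}$ by concavity. The inequality $b(t_0)<a(t_0)$ is shown in the proof of Lemma \ref{oper}(d). By Laplace's method,
\[
\int_Te^{-x/(2\nu(t))}dt\sim2\ka\sqrt{\frac{\pi}{b(t_0)x}}\;e^{-x/(2\ka)},
\]
and the integral concentrates at $t_0$. It remains to apply Theorem \ref{main}. \eop

\subsection{Uniform null distribution}

\begin{theorem}\label{thu}
Let $F$ be uniform on $[-\vartheta,\vartheta]$. Then $T_0=\{2\vartheta/3\}$ and $\ka=\ka_*$. As $x\to\infty$, uniformly in $n$ such that $x\le A\sqrt n$,
\[
P\Big\{\sup_t|\zeta_F(t)|>x\Big\}\sim\frac{C_*}{\sqrt x}\,e^{-x/(2\ka_*)},\qquad
P\{nK_n>x\}\sim\frac{C_*}{\sqrt x}\,e^{-x/(2\ka_*)-\beta_*x^2/n},
\]
where, with $\alpha$ and $\ka_*$ from \eqref{kstar},
\[
C_*=e^{-\alpha/\sqrt2}\sqrt{\frac{2(2+\ka_*)}{3\sqrt3\,\pi\alpha}},\qquad\beta_*=\frac{7+3\ka_*}{128\,\ka_*^2}.
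\]
In particular, if $x/\sqrt n\to y>0$, the ratio in \eqref{ratio} tends to $e^{-\beta_*y^2}<1$.
\end{theorem}
\pf By scale invariance take $\vartheta=1$, and put $t=2/3$, the point found in \cite{BMNO}. On $(0,1)$, $\Q_tv(y)$ is the integral of $v$ from $|y-t|$ to $\min(y+t,1)$. For $k\in\mathbb Z$ let $\lambda_k=3(\alpha+k\pi)$ and
\[
v_k(y)=\begin{cases}\sqrt2\sin\lambda_ky,&0\le y\le1/3,\\ \cos\lambda_k(y-2/3),&1/3\le y\le1.\end{cases}
\]
Since $\sqrt2\sin(\lambda_k/3)=\cos(\lambda_k/3)$, direct integration gives $\Q_tv_k=(\sqrt2/\lambda_k)v_k$. There are no other non-zero eigenvalues, because
\[
\sum_k\frac2{\lambda_k^2}=\frac2{9\sin^2\alpha}=\frac23=\int_0^1\!\!\int_0^1k_t^2\,dy\,dz .
\]
Hence $\nu(t)=\ka_*$ and $\phi_t=\sqrt{3/2}\,v_0$ on $[0,1]$. In particular, $\phi_t(1/3)=\phi_t(1)=1$.

The function $g=f_t(\cdot+t)+f_t(\cdot-t)$ vanishes on $(0,1/3)$ and equals $\sqrt3\sin\lambda_0(y-2/3)$ on $(1/3,1)$. On the latter interval $g$ is antisymmetric about $2/3$, while $\phi_t$ is symmetric. So $\nu'(t)=\langle g,\phi_t\rangle=0$, $r_t=g$ and $\Q_tr_t=0$. By Lemma \ref{logc}, $t\in T_0$. Also,
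\[
\|r_t\|^2=1-\frac{\sin2\alpha}{2\alpha}=1-\ka_* .
\]

We find $a(t)$ from \eqref{q2} below. On $(-1,1)$ we have $\ka_*\phi_t'=f_t(\cdot+t)-f_t(\cdot-t)$, so the even part of $f_t(\cdot-t)$ is $-\ka_*\phi_t'/2$. Taking into account the jump of $f_t$ at $1$,
\[
a(t)=\phi_t(1/3)\phi_t(1)+\ka_*\int_0^1\phi_t'(y)^2dy=1+\ka_*\lambda_0^2=1+\frac2{\ka_*}.
\]
Therefore $b(t)=a(t)-2(1-\ka_*)/\ka_*=3$. As in Theorem \ref{thlc}, it follows that $T_0=\{2/3\}$ and that \eqref{one} holds.

The ratios $\nu_j(t)/\nu(t)$ are the numbers $\alpha/(\alpha+k\pi)$. Grouping $k$ with $-k$,
\[
\prod_{k\ne0}\Big(1-\frac\alpha{\alpha+k\pi}\Big)=\frac\alpha{\sin\alpha}=\sqrt3\,\alpha,\qquad\sum_{k}\frac\alpha{\alpha+k\pi}=\alpha\cot\alpha=\sqrt2\,\alpha .
\]
Thus $D(t)=(\sqrt3\,\alpha)^{-1/2}e^{-\alpha/\sqrt2}$. Finally,
\[
\int\phi_t^4dF=\frac3\alpha\int_0^\alpha\sin^4u\,du+\frac3{2\alpha}\int_0^\alpha\cos^4u\,du=\frac{27-9\ka_*}{16}.
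\]
Substitution in \eqref{Dbeta} and \eqref{one} gives $\beta_*$ and $C_*$. \eop

\section{Least favourable unimodal distribution}

The law of $K_n$ under $H_0$ depends on $F$, so it matters which null distribution has the heaviest tail. The numerical values of $\ka(F)$ in \cite{BMNO} are $0.629$, $0.596$ and $0.516$ for the normal, logistic and Laplace laws. All three are below $\ka_*$, and this is a general fact. Let $\mathcal M$ be the class of continuous symmetric unimodal d.f.'s, that is, those with $F^*$ concave on $[0,\infty)$.

\begin{theorem}\label{lf}
For $F\in\mathcal M$ we have $\ka(F)\le\ka_*$, with equality only for uniform laws. Moreover, if $x\to\infty$ and $x=O(\sqrt n)$, then
\[
\log\sup_{F\in\mathcal M}P_F\{nK_n>x\}\sim-\frac x{2\ka_*}.
\]
\end{theorem}
\pf The function $F^*$ is non-decreasing and, being concave with $F^*(0)=0$, subadditive. So it maps the sides of a triangle to the sides of a triangle, possibly degenerate. Let $\Theta$ be its inverse on $[0,1)$, a convex function with $\Theta(0)=0$. Then
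\begin{equation}\label{dom}
k_t(\Theta(u),\Theta(v))\le k_{F^*(t)}(u,v)\qquad\text{for almost all }(u,v)\in(0,1)^2 .
\end{equation}
The kernel on the left defines an operator on $L^2(0,1)$ of norm $\nu(t)$. By Theorem \ref{thu}, the norm for the kernel on the right is at most $\ka_*$, with equality only if $F^*(t)=2/3$. This proves $\ka(F)\le\ka_*$.

Suppose that $\nu(t)=\ka_*$. Then $t=\Theta(2/3)$. A non-negative leading eigenfunction of the left kernel also maximizes the quadratic form of the right one, so it is positive almost everywhere. Hence \eqref{dom} is an equality almost everywhere. By continuity, $\Theta(u),\Theta(v),\Theta(2/3)$ satisfy the triangle inequalities whenever $u,v,2/3$ do. The choice $u=v=1/3$ gives $\Theta(2/3)\le2\Theta(1/3)$, so $\Theta$ is linear on $[0,2/3]$. The choice $v=u+2/3$ extends the linearity to $[0,1)$. Thus $F$ is uniform.

In the last statement, the upper bound follows from Lemma \ref{rough} with $\mathcal H=\{\pm\xi_t\}$, $\rho_0=\ka_*$ and any $\rho_1>\ka_*$, since the constants there do not depend on $F$. The lower bound follows from Theorem \ref{thu}. \eop

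\section{Conclusion}

We replaced the logarithmic relation \eqref{old} by an exact asymptotic formula, valid for the statistic itself as well as for its limit. The formula shows that tail probabilities taken from the limit law are asymptotically correct down to levels $e^{-o(\sqrt n)}$, and in general no further. For the uniform law it is fully explicit, and on the logarithmic scale this law is the least favourable unimodal one. We have not shown that the constant $C_*$ also governs the supremum over all unimodal laws, nor treated $x$ of larger order than $\sqrt n$.

\section*{Appendix}

\textbf{Proof of Lemma \ref{oper}.}
We begin with the usual Perron--Jentzsch argument. Let $0<t\le L$, $t<\infty$, and let $v$ be an eigenfunction with eigenvalue $\pm\nu(t)$. On $(0,L)$ the function $|v|$ maximizes the quadratic form of $k_t$, so it is an eigenfunction for $\nu(t)$. Hence the open set $O=\{y\in(0,L):v(y)\ne0\}$ contains, with each $y$, the interval $(|y-t|,\min(y+t,L))$. Moving down in steps of $t/2$, we find a point $y<2t$ of $O$. Then $O\supset(|y-t|,t)$, next $O\supset(0,\min(2t,L))$, and finally $O=(0,L)$. So $v$ has constant sign on $(0,L)$. It follows that $\nu(t)$ is simple and that $-\nu(t)$ is not an eigenvalue.

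From \eqref{conv} we get
\begin{equation}\label{q1}
q_t'(s)=\int_{\mathbb R}f_t(y)f_t(y+s)\,dy .
\end{equation}
If $L<\infty$, this gives $q_L'(L)<0$. Since $\nu(s)\ge q_L(s)$ with equality at $s=L$, we have $\nu(L)<\ka$. For $t\ge L$, $k_t\le k_L$ on $(0,L)^2$, so $\nu(t)\le\nu(L)$. Thus $T_0$ is a compact subset of $(0,L)$.

(a) The existence of $\rho$, and of a uniform spectral gap on $J$, follows from the first paragraph, the continuity of $\Q_t$ and its decay at $0$ and $\infty$. As $p$ is bounded, $\sup_y\int|\xi_s-\xi_t|(y,z)\,dF(z)\le C|s-t|$. Hence $\|\Q_s-\Q_t\|\le C|s-t|$ and, because of the gap, $\|\phi_s-\phi_t\|\le C|s-t|$. The bound in the supremum norm follows from $\phi_t=\Q_t\phi_t/\nu(t)$ and $\|\Q_tv\|_\infty\le\|v\|$.

(b) The derivative $\phi_t'=(f_t(\cdot+t)-f_t(\cdot-t))/\nu(t)$ is bounded and integrable, uniformly in $t\in J$. So $\phi_t$ and $f_t$ have uniformly bounded variation, and $f_t$ is uniformly Lipschitz on $(-L,L)$. The measure $df_t$ consists of a part with bounded density and, if $L<\infty$, of possible atoms at $\pm L$. By \eqref{q1} and Fubini's theorem, $q_t'$ is a primitive of
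\begin{equation}\label{q2}
q_t''(s)=\int_{\mathbb R}f_t(y-s)\,df_t(y).
\end{equation}
The first part of $df_t$ contributes a Lipschitz function of $s$, since $\int|f_t(y-s)-f_t(y-s')|\,dy\le C|s-s'|$. The atoms contribute a bounded multiple of $f_t(L-s)$, which is Lipschitz on $J$. By (a), $q_t'(s)$ is jointly continuous. So is $q_t''(s)$, as the uniform limit of its difference quotients. Finally, $\nu'(t)=q_t'(t)$ follows from
\[
q_t(s)-q_t(t)\le\nu(s)-\nu(t)\le q_s(s)-q_s(t).
\]

(c) By \eqref{conv}, the map $s\mapsto\Q_s\phi_t$ is differentiable in $L^2(F)$. Its derivative at $t$ is the odd function $f_t(\cdot+t)+f_t(\cdot-t)$, whose scalar product with $\phi_t$ is $q_t'(t)$. So $r_t\perp\phi_t$. Let $\Pi$ be the projection onto $\phi_t^\perp$, and write $\phi_s/\langle\phi_s,\phi_t\rangle=\phi_t+v_s$. The eigenvalue equation splits into
\[
\nu(s)=q_t(s)+\langle\Pi\Q_s\phi_t,v_s\rangle,\qquad(\nu(s)-\Pi\Q_s\Pi)v_s=\Pi\Q_s\phi_t .
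\]
Since $\Pi\Q_s\phi_t=(s-t)r_t+o(|s-t|)$, and $q_t'(t)=0$ for $t\in T_0$, we obtain \eqref{second}.

(d) Let $t\in T_0$. Then $r_t>0$ on $(t,L)$, so $a(t)>b(t)\ge0$. Suppose that $q_t(s)=\ka$ for some $s\in J$, $s\ne t$. Then $\Q_s\phi_t=\ka\phi_t=\Q_t\phi_t$, that is,
\[
\int_t^s\big(f_t(y+u)+f_t(y-u)\big)du=0,\qquad0<y<L .
\]
This is impossible, as the integrand is positive for $y>\max(s,t)$. Consequently the function $(q_t(s)-\nu(t)-\nu'(t)(s-t))/(s-t)^2$, which extends continuously to $J^2$ by (b), is negative on $T_0\times J$. For small $\varepsilon$ it is at most $-c$ on $T\times J$. To get the second inequality, take $s=t+\nu'(t)/(2C)$ in
\[
\ka\ge q_t(s)\ge\nu(t)+\nu'(t)(s-t)-C(s-t)^2,
\]
with $C$ so large that $s\in J$. \eop

\noindent\textbf{Proof of Lemma \ref{rough}.}
Let the kernels be bounded by $B_0\ge1$, and fix small $\epsilon,\sigma>0$. Take a finite $\sigma/2$-net of $\mathcal H$ in $L^2(F\otimes F)$. Take a finite partition $\{I_j\}$ of $\mathbb R$, with $F$-probabilities $p_j>0$, such that each element of the net is within $\sigma/2$ of its average over the sets $I_i\times I_j$. Every $h\in\mathcal H$ is then within $\sigma$ of one of finitely many step kernels $\bar h$. These are bounded by $B_0$ and have no eigenvalue above $\rho_0$.

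The kernels $(h-\bar h)/(2B_0)$ form an $L_2$-dense class, with $L^2(G\otimes G)$-norms at most $\sigma$ if $\delta\le1$. By (M), there is $y_0$ such that, for small $\delta$,
\[
P_G\Big\{\sup_h|\U(h-\bar h)|>\epsilon y\Big\}\le C\exp\Big(-\frac{c_3\epsilon y}{4B_0\sigma}\Big),\qquad y_0\le y\le\delta n .
\]
Given $\epsilon$, we choose $\sigma$ so that this is at most $Ce^{-y/(2\rho_1)}$.

Let $Y$ be the vector with coordinates $\G({\rm I}_{I_j})/\sqrt{p_j}$. Restoring the diagonal in $\U$, we see that $\U(\bar h)\le\rho_0|Y|^2+B_0$. For a unit vector $u$, Bernstein's inequality gives
\[
P_G\{u\cdot Y>z\}\le\exp\Big(-\frac{z^2}{2(1+\delta)+Cz/\sqrt n}\Big).
\]
There is a finite set of unit vectors over which $\max_u u\cdot Y\ge(1-\epsilon)|Y|$. Hence, after enlarging $y_0$, for $y_0\le y\le\delta n$,
\[
P_G\Big\{\max_{\bar h}\U(\bar h)>(1-\epsilon)y\Big\}\le C\exp\Big(-\frac{(1-\epsilon)^4y}{2\rho_0(1+\delta+C\sqrt\delta)}\Big).
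\]
Choosing first $\epsilon$ and then $\delta$ small gives the required bound. The values $y<y_0$ are covered by enlarging $C$.

For $\mathcal H=\{\pm\xi_t\}$ the size of the net is bounded independently of $F$. By \eqref{step}, we may use $2m$ sets of probability $1/(2m)$, with $m$ depending only on $\sigma$. So no constant depends on $F$. \eop

\noindent\textbf{Proof of Lemma \ref{logc}.}
The idea of obtaining log-concavity of a leading eigenvalue from iterated kernels is due to Brascamp and Lieb \cite{BL}. We combine it with the triangular map of Knothe \cite{Kno}, and keep the loss in the inequality between arithmetic and geometric means.

Let $0<t-h<t+h<L$. For $s=t\pm h$, consider the stationary Markov chain $Y_0^\pm,\dots,Y_m^\pm$ on $(0,L)$ with marginal density $\phi_s^2p$ and transition density
\[
\frac{k_s(y,z)\phi_s(z)p(z)}{\nu(s)\phi_s(y)} .
\]
Its joint density is
\[
\nu(s)^{-m}\phi_s(y_0)\phi_s(y_m)\prod_{i=0}^mp(y_i)\prod_{i=1}^mk_s(y_{i-1},y_i)\le C\nu(s)^{-m}\prod_{i=0}^mp(y_i).
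\]
Generate both chains from the same independent uniform variables $u_0,\dots,u_m$, using conditional quantile functions. Each conditional law has a continuous positive density on an interval. So $\dot Y_i^\pm=\partial Y_i^\pm/\partial u_i$ is the reciprocal of that density at $Y_i^\pm$, and
\[
\prod_{i=0}^mp(Y_i^\pm)\dot Y_i^\pm\ge C^{-1}\nu(t\pm h)^m .
\]

Put $Y_i=(Y_i^++Y_i^-)/2$. The set $\{(s,y,z):k_s(y,z)=1\}$ is convex, so $k_t(Y_{i-1},Y_i)=1$. We change variables one at a time, starting with the last, and use the log-concavity of $p$:
\begin{align*}
\nu(t)^m&\ge\int_{(0,L)^{m+1}}\prod_{i=1}^mk_t(y_{i-1},y_i)\prod_{i=0}^mp(y_i)\,dy
\ \ge\ E\prod_{i=0}^mp(Y_i)\frac{\dot Y_i^++\dot Y_i^-}2\\
&\ge C^{-1}\big(\nu(t+h)\nu(t-h)\big)^{m/2}\,E\exp\Big(\sum_{i=0}^mZ_i\Big),
\end{align*}
where
\[
Z_i=\log\frac{\dot Y_i^++\dot Y_i^-}{2\sqrt{\dot Y_i^+\dot Y_i^-}}\ge\frac18\Big(1-\frac{\dot Y_i^-}{\dot Y_i^+}\Big)_+^2 .
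\]
Applying Jensen's inequality and letting $m\to\infty$, we get
\[
\log\nu(t)-\tfrac12\log\nu(t+h)-\tfrac12\log\nu(t-h)\ge\inf_{i\ge1}EZ_i\ge0 .
\]
Since $\nu$ is continuous, $\log\nu$ is concave.

Now let $L=\infty$ and $h\le t/2$. By Lemma \ref{oper}(a), the event $\{Y_{i-1}^+\in[2t,3t]\}$ has probability at least $c$, uniformly in $i$ and $h$. Fix $u_0,\dots,u_{i-1}$ in this event. As $u_i$ runs through $(0,1)$, $Y_i^+$ runs through an interval of length $2(t+h)$ inside $[t/2,5t]$. Its density there is bounded below, so $\dot Y_i^+\le C$. At the same time, $Y_i^-$ runs through an interval of length at most $2(t-h)$. Hence
\[
4h\le\int_0^1(\dot Y_i^+-\dot Y_i^-)\,du_i\le C\int_0^1\Big(1-\frac{\dot Y_i^-}{\dot Y_i^+}\Big)_+du_i .
\]
By the Cauchy--Schwarz inequality, $EZ_i\ge ch^2$ for all $i\ge1$. \eop

\begin{thebibliography}{99}

\bibitem{Bai} L. Bai. Extremes of Gaussian chaos processes with trend. arXiv:1807.00520, 2018.

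\bibitem{BMNO} V. Bo\v zin, B. Milo\v sevi\'c, Ya. Yu. Nikitin and M. Obradovi\'c. New characterization based symmetry tests. arXiv:1705.06917, 2017.

\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.

\bibitem{CH} L. Cai and Q. Hu. Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition. arXiv:2609.20529, 2026.

\bibitem{ES} P. Eichelsbacher and U. Schmock. Rank-dependent moderate deviations of U-empirical measures in strong topologies. \emph{Probab. Theory Related Fields}, 126:61--90, 2003.

\bibitem{Kno} H. Knothe. Contributions to the theory of convex bodies. \emph{Michigan Math. J.}, 4:39--52, 1957.

\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, Berlin, 1991.

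\bibitem{Maj} P. Major. An estimate on the supremum of a nice class of stochastic integrals and U-statistics. \emph{Probab. Theory Related Fields}, 134:489--537, 2006. See also arXiv:math/0310324.

\bibitem{Nik} Ya. Yu. Nikitin. Large deviations of U-empirical Kolmogorov--Smirnov tests and their efficiency. \emph{J. Nonparametr. Stat.}, 22:649--668, 2010.

\bibitem{NP} Ya. Yu. Nikitin and E. V. Ponikarov. Rough large deviation asymptotics of Chernoff type for von Mises functionals and U-statistics. \emph{Proc. St. Petersburg Math. Soc.}, 7:124--167, 1999.

\bibitem{Pit94} V. I. Piterbarg. High excursions for nonstationary generalized chi-square processes. \emph{Stochastic Process. Appl.}, 53:307--337, 1994.

\bibitem{Pit16} V. I. Piterbarg. High extrema of Gaussian chaos processes. \emph{Extremes}, 19:253--272, 2016.

\bibitem{SY} D. Siegmund and B. Yakir. Tail probabilities for the null distribution of scanning statistics. \emph{Bernoulli}, 6:191--213, 2000.

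\bibitem{Zai} A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. \emph{Probab. Theory Related Fields}, 74:535--566, 1987.

\bibitem{Zol} V. M. Zolotarev. Concerning a certain probability problem. \emph{Theory Probab. Appl.}, 6:201--204, 1961.

\end{thebibliography}

\end{document}
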